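\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cor}{\textsc{Correct}}
\newcommand{\inc}{\textsc{Incorrect}}

\title{A Sharp Threshold for Asynchronous Majority Dynamics\\ in Growing Preferential Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what happens to asynchronous majority dynamics when agents start talking before their network has finished forming. Agents hold independent private beliefs, correct with probability $1/2+\delta$ for a fixed $\delta\in(0,1/2)$, and join a tree by preferential attachment. Meanwhile, those present announce opinions at rate $\lambda$ (about $\lambda/2$ announcements per arrival). Each follows the majority of her neighbors and uses her own belief in a tie. Growth stops at $n$ nodes, and announcements continue until they stabilize. For $\lambda=0$, Bahrani, Immorlica, Mohan and Weinberg proved that the final majority is correct with high probability.

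We determine exactly which rates have this property. For an explicit constant $\kappa=\kappa(\delta)$, it holds if and only if $\lambda-\kappa(\ln n-\ln\ln n)\to-\infty$. If this difference tends to $+\infty$, then with high probability the majority adopts the private belief of the first agent. We also find the asymptotic fraction of correct agents whenever $\lambda\to\infty$.
\end{abstract}

\section{Introduction}

A community forms its opinions while it is still recruiting. The first users of a forum argue about which product is best long before most users have signed up, and each newcomer hears the current verdict from whoever brought her in. An early mistake can thus be handed down to people who collectively know better.

We study this effect in the \emph{asynchronous majority dynamics} of Feldman et al.~\cite{FILW}. Each agent has an independent private belief, which is \cor{} with probability $p=1/2+\delta$ and \inc{} with probability $q=1/2-\delta$. Agents start out silent and speak at random times. A speaker announces the majority of her neighbors' current announcements, or her own belief if there is a tie.

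Bahrani et al.~\cite{BIMW} proved that on a preferential attachment tree these dynamics end in a \cor{} majority with high probability. Preferential attachment is a model of growth~\cite{BA}, yet in their setting nobody speaks until the last agent has arrived. This assumption matters. If each agent instead spoke immediately on arrival, she would copy her only neighbor, and the whole tree would repeat the belief of its founder. So we ask: \emph{how much can agents talk while the tree grows, and still reach a \cor{} majority?}

\subsection{Our Results and Techniques}

Let each node acquire children at a rate equal to its degree, and announce at rate $\lambda=\lambda(n)$. Growth stops at $n$ nodes, and the dynamics then run until they stabilize. The \emph{founder} is the first node $v_1$, and $X(v_1)$ is $1$ if her belief is \cor{} and $0$ otherwise. Define
\[
g(r)=\frac{r^2}{2}+\sum_{\ell\ge1}\frac{r^{\ell+1}}{(2\ell-1)!!},\qquad
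\pi=\frac{g(p)}{g(p)+g(q)},\qquad
\kappa=\frac{g(p)+g(q)}{2\ln\frac{2\pi}{2\pi-1}},
\]
where $(2\ell-1)!!=1\cdot3\cdots(2\ell-1)$. For $p=0.6$, for instance, $\pi\approx0.703$ and $\kappa\approx0.356$. Our main result locates the critical rate up to an additive constant, and shows that it cannot be located more precisely.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$, let $\lambda=\lambda(n)\ge0$, and put $\lambda^*=\kappa(\ln n-\ln\ln n)$.
\begin{itemize}
\item[(a)] If $\lambda-\lambda^*\to-\infty$, the dynamics stabilize in a \cor{} majority with probability $1-o(1)$.
\item[(b)] If $\lambda-\lambda^*\to+\infty$, the final majority agrees with the founder's belief with probability $1-o(1)$. In particular, it is \inc{} with probability $q+o(1)$.
\item[(c)] If $\lambda-\lambda^*$ is bounded, then given that the founder's belief is \inc{}, a \cor{} and an \inc{} final majority each have probability $\Omega(1)$.
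\end{itemize}
\end{theorem}

Equivalently, a community talking at a high rate $\lambda$ outgrows its founder's mistake at a size of order $\lambda e^{\lambda/\kappa}$. Our second result describes the final fraction $f_n$ of \cor{} nodes. For $\lambda>0$ write $\gamma=(g(p)+g(q))/\lambda$.

\begin{theorem}\label{thm:fraction}
Fix $\delta\in(0,1/2)$. If $\lambda\to\infty$, then in probability
\[
f_n-\Big(\pi+(X(v_1)-\pi)\,n^{-\gamma/2}\Big)\longrightarrow0 .
\]
If $\lambda$ is bounded, then $\Pr[f_n\ge p-\varepsilon]\to1$ for every $\varepsilon>0$.
\end{theorem}

So throughout the range $1\ll\lambda\ll\ln n$ the accuracy is the same constant $\pi$. It exceeds $p^2/(p^2+q^2)$, the accuracy of two independent beliefs conditioned to agree.

\paragraph{Limits of Prior Tools.}
The analysis in~\cite{BIMW} rests on high-degree nodes being reliable: they hear many independent opinions before they first speak. For large $\lambda$ this fails, because a future hub usually speaks while it is still a leaf, and its children then echo it. The founder herself announces her private belief forever with probability $1-O(1/\lambda)$. We can adapt the argument of~\cite{BIMW} when $\lambda$ is bounded (Section~\ref{sec:bounded}), but the threshold needs a different one.

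\paragraph{Our Approach.}
For large $\lambda$, fresh information enters through a rare accident. A new node gets a child before it has spoken, the child speaks first, and the two hold the same belief. They then keep that belief against the node's parent, and the belief can spread upward through ancestors of degree two who share it. This upward spread produces the series in $g$.

Section~\ref{sec:concepts} defines \emph{labels} that record the effect of these accidents alone. It shows that everything else the dynamics can do costs only $O(1/\lambda^2)$ per generation, even after weighting nodes by their numbers of descendants. Section~\ref{sec:labels} tracks the labels to precision $O(1/\lambda)$, which is what a window of constant width requires. We leave open the limiting probabilities inside the window, and the case where each arrival attaches several edges.

\subsection{Related Work}

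\paragraph{Asynchronous Majority Dynamics.}
Information cascades were first studied for Bayesian agents~\cite{Ban,BHW}. For our dynamics, Feldman et al.~\cite{FILW} obtain a \cor{} consensus on sufficiently good bounded-degree expanders. Bahrani et al.~\cite{BIMW} obtain a \cor{} majority on preferential attachment trees and balanced $M$-ary trees. The first of these is the case $\lambda=0$ of Theorem~\ref{thm:main}(a). Mohan and Pra\l{}at~\cite{MP} treat binomial random graphs. In all of these works the graph is fixed before anyone speaks.

\paragraph{Opinions in Growing Networks.}
Antunovi\'c, Mossel and R\'acz~\cite{AMR} let each arrival in a preferential attachment graph choose a type based on its neighbors' types. Like them, we follow the total degree of each type. Addario-Berry et al.~\cite{ADLV} ask whether a majority vote recovers the root's bit when each arrival copies its parent with independent noise. In these models a node chooses once, and influence flows only from older to younger nodes. In ours, nodes revise their opinions and children can overturn their ancestors.

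\paragraph{Percolation on Random Trees.}
The closest work technically deletes each edge of a random tree independently with probability of order $1/\ln n$. The root's cluster then holds a constant fraction of the nodes~\cite{Ber1,BU}. That fraction has a correction of order $\ln\ln n/\ln n$ and fluctuations of order $1/\ln n$~\cite{Sch,Ber2,Berz}. These results explain the scales in Theorem~\ref{thm:main}, and we borrow their view of the tree as a branching process with rare mutations. They do not apply directly, since our mutations are produced by the dynamics, are correlated with the shape of the tree, and can be undone.

\section{Model and Preliminaries}\label{sec:prelim}

We grow the tree in continuous time, following Pittel~\cite{Pit}. The founder $v_1$ is born at time $0$. The \emph{degree} of a node is one plus its number of children. (As in~\cite{BIMW}, this gives the founder an extra edge. We use that edge only for attachment.) Each node gives birth at a rate equal to its degree. Write $b_y$ for the birth time of $y$, $v_k$ for the $k$th node born, and $t_k$ for its birth time. The nodes $v_1,\dots,v_n$ form a preferential attachment tree.

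Each node $y$ has a belief $X(y)\in\{0,1\}$, equal to $1$ (\cor{}) with probability $p$. It also has a Poisson clock of rate $\lambda$, started at $b_y$. It is \emph{silent} until the first ring. At each ring it announces the majority among the current announcements of its non-silent neighbors, or $X(y)$ in a tie. Only $v_1,\dots,v_n$ take part, and their clocks keep ringing after $t_n$. Between $t_k$ and $t_{k+1}$ there are $\lambda k/(2k-1)$ announcements on average, each by a uniformly random node. By $\lambda=0$ we mean that all clocks start at $t_n$, with rate $1$.

The \emph{life} of a node consists of its belief, the ages at which its clock rings, and the ages at which it gives birth. These three are independent, and lives are i.i.d. For the analysis we generate lives for the whole infinite tree. The subtree $H_y$ rooted at $y$, with its lives, is then a copy of the whole. Naming nodes by their positions in the family tree, this copy is independent of the $\sigma$-field $\mathcal G_y$ generated by all other lives. Likewise $H_{v_k}$ is a copy of the whole that is independent of the history before $t_k$, and the lives of $v_1,v_2,\dots$ are i.i.d.

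A node counts among its own ancestors. Constants $C,c>0$ may change from line to line, and depend only on $\delta$ unless we say otherwise.

\subsection{Branching Estimates and Tools from Prior Work}

The potential function of~\cite{FILW} shows that, from any state of an $n$-node tree, announcements change at most $3n$ times. So the dynamics stabilize almost surely. We also use the following theorem. Given the growth and the clocks, it applies to every announcement as a function of the beliefs.

\begin{theorem}[\cite{MNT}]\label{thm:mnt}
An odd, monotone Boolean function of i.i.d.\ bits, each equal to $1$ with probability $p\ge1/2$, equals $1$ with probability at least $p$.
\end{theorem}

Let $N_t$ be the number of nodes of the infinite tree born by time $t$. The total degree $S_t=2N_t-1$ jumps by $2$ at rate $S_t$. So $e^{-2t}S_t$ is a martingale, and when started from total degree $S$ its variance is at most $2S$. Its limit is almost surely positive (it has a Gamma law). Hence births have intensity $e^{2t}\,dt$, and $t_n-\frac12\ln n$ is tight.

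Put $W=\sup_t e^{-2t}N_t\ge1$. Doob's inequality gives $\E W^2\le12$. It also shows that if the tree has $j$ nodes at a stopping time, then the conditional mean of $W$ is at most $Cj$. For a property $\mathcal P$ of subtrees, define its \emph{weight}
\[
\|\mathcal P\|=\E[W;\ H_{v_1}\text{ has }\mathcal P]\ \ge\ \Pr[H_{v_1}\text{ has }\mathcal P].
\]
Integrating against the birth intensity gives, for any interval $I\subseteq(0,t]$,
\begin{equation}\label{eq:count}
\E\,\#\{z:\ b_z\le t,\ z\in H_y\text{ for some $H_y$ with $\mathcal P$ and $b_y\in I$}\}\le e^{2t}\,|I|\,\|\mathcal P\|.
\end{equation}

The next lemma goes the other way: a typical node has ancestors of any kind that is not too rare. It follows from the standard many-to-one formula~\cite{Shi} (proof in Appendix~\ref{app:prelim}).

\begin{lemma}\label{lem:marks}
Let every node $y$ mark some edges to its children, by a common rule applied to $H_y$. Let $\sigma_i$ be the age of $y$ at its $i$th birth, and let $I_i$ indicate that this edge is marked. Suppose that $(\sigma_i,I_i)$ is independent of the subtree of the $i$th child, for every $i$. Put $m=\E\sum_ie^{-2\sigma_i}I_i$.

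If $R$ is fixed, $L\le t$ and $mL\to\infty$, then all but an expected $o(e^{2t})$ of the nodes born by time $t$ have, on their path to the founder, at least $R$ marked edges with both ends born in $(t-L,\,t-L/2]$.
\end{lemma}

\section{Key Concepts}\label{sec:concepts}

We first identify nodes that can do nothing but copy their parents.

\begin{definition}
Every node is born \emph{calm}. It becomes \emph{restless}, permanently, as soon as it gets a child while silent or its set of children is overrun. A set of siblings is \emph{overrun} when its restless members outnumber its calm members that have announced.
\end{definition}

The status of $y$ depends only on $H_y$, and changes only at births. When discussing the dynamics we freeze all statuses at $t_n$. A set that is not overrun at $t_n$ then never becomes so.

\begin{lemma}\label{lem:copy}
Suppose the parent of $y$ holds the announcement $A$ throughout $[b_y,t)$, or $y=v_1$ and $A=X(v_1)$. If $y$ is calm at time $t$, then $y$ announces only $A$ up to time $t$.
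\end{lemma}
\begin{proof}
Consider the first time, at most $t$, at which some $z\in H_y$ announces $1-A$ while all nodes on the path from $y$ to $z$ are calm. A calm node announces before it has children. So the parent of $z$, if there is one, currently announces $A$. So do all calm non-silent children of $z$, and they are at least as many as the restless children. Hence $z$ announces $A$, a contradiction.
\end{proof}

Next we describe the simplest way to become restless. Call a subtree a \emph{path} if each of its nodes has at most one child.

\begin{definition}
Let $\rho_y$ be the first time that a node of $H_y$ gives birth while it is silent or already has a child. If $H_y$ is still a path $y=y_1,\dots,y_\ell,w$ after this birth, then $y$ has a \emph{race} of length $\ell$, and this is its \emph{race path}. The race is \emph{undecided} from $\rho_y$ until $w$ announces, $y_\ell$ announces, or another node is born in $H_y$.

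If the first of these three events is $w$'s announcement, and all $\ell+1$ beliefs on the race path agree, then $y$ \emph{converts} at that time, which we call $\chi_y$. A node that converts in a race of length $1$ is a \emph{spark}.
\end{definition}

In a race, $y_1,\dots,y_\ell$ are calm before $\rho_y$ and restless from then on. Each has its own race ending in $w$, and if $y$ converts then they all do.

\begin{definition}
The \emph{label} of a node at time $t$ is the belief of its nearest ancestor that has converted by time $t$, or $X(v_1)$ if there is none.
\end{definition}

So a node is born with its parent's label. Its label can change only when it converts, or when it is the last node $w$ of a race path and its parent converts. Labels can disagree with the dynamics when two accidents interfere, and the next definition isolates these cases.

\begin{definition}
A race \emph{settles} once the clocks of $y_\ell,w,y_{\ell-1},\dots,y_1$ have rung in this order after $\rho_y$ (other rings may intervene). The \emph{later family} of a node on the race path is the set of its children born after $\rho_y$. A node $y$ is \emph{regular} if
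\begin{itemize}
\item it has a race, which settles before the next birth in $H_y$, and
\item none of the $\ell+1$ later families is ever overrun.
\end{itemize}
A node is \emph{faulty} if, in the infinite tree, it becomes restless and is not regular.
\end{definition}

\begin{proposition}\label{prop:right}
Let $z\in\{v_1,\dots,v_n\}$ lie on no race path. Let $u$ be an ancestor of $z$ that is either a spark, or the founder and never restless. If no node on the path from $u$ to $z$ is faulty, then the final announcement of $z$ equals its label at $t_n$.
\end{proposition}
\begin{proof}
Call $y$ \emph{anchored} if, from $b_y$ onward, its parent holds a constant announcement $A$ equal to the label of $y$ at birth. Count a founder who is never restless as anchored, with $A=X(v_1)$. We walk from $u$ to $z$ through anchored nodes.

Suppose $y$ is anchored and calm at $t_n$. By Lemma~\ref{lem:copy} it announces only $A$, and its label at $t_n$ is still $A$. If $y=z$ we are done. Otherwise $y$ announced before having children, so the next node toward $z$ is anchored.

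Suppose $y$ is anchored and restless by $t_n$, and therefore regular. Since $z$ is not on the race path, it descends from a member of a later family, born after the race settled. By Lemma~\ref{lem:copy}, $y_1,\dots,y_{\ell-1}$ all announce $A$ at time $\rho_y$. Put $B=1-A$. Unless $w$ speaks before $y_\ell$ and $X(w)=X(y_\ell)=B$, the node $y_\ell$ announces $A$ and $w$ then copies it. In the remaining case $w$ and $y_\ell$ both announce $B$. Then $y_{\ell-1}$ faces a tie and announces its own belief, and so on up the path until a node with belief $A$ is reached. In every case, when the race settles each node on the race path announces its label, and would repeat it if asked again.

None of these nodes changes afterwards. Up to the first such change, Lemma~\ref{lem:copy} shows that the calm non-silent members of each later family agree with their parent. They are at least as many as the restless members, so the change cannot happen. The labels do not change either. Only $w$ could still convert, and a race of $w$ would need either a birth before settling or an overrun later family. So every member of a later family is anchored, and the walk continues.

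Finally, suppose $u$ is a spark, with race path $u,w$. Whatever its parent does, $u$ announces $X(u)$, because $w$ announces $X(u)$ and ties are broken the same way. The previous paragraph applies again and starts the walk.
\end{proof}

A typical node has order $\ln n$ ancestors, which near the threshold is order $\lambda$. We therefore need faults to have weight $O(1/\lambda^2)$, with no logarithmic loss (proof in Appendix~\ref{app:concepts}).

\begin{proposition}\label{prop:rare}
For all sufficiently large $\lambda$, $\|\text{ever restless}\|\le C/\lambda$ and $\|\text{faulty}\|\le C/\lambda^2$.
\end{proposition}

\section{Tracking the Labels}\label{sec:labels}

Let $Z_t$ be the total degree of the nodes with label $1$. Births do not move the ratio $Z_t/S_t$ on average, so its drift comes from conversions. A converting node has degree $2$, and a spark also takes its leaf child along. Accordingly, put $d_y=3$ if $y$ is a spark and $d_y=2$ otherwise. Let $\alpha=2-\gamma$. Define
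\[
\eta_y=d_y\,e^{-\alpha(\chi_y-b_y)}\ \text{ if $y$ converts},\qquad\eta_y=0\ \text{ otherwise}.
\]
This is the degree that $y$ relabels, discounted for the growth of the tree in the meantime. Its mean is where $g$ comes from. All proofs for this section are in Appendix~\ref{app:labels}.

\begin{lemma}\label{lem:mean}
As $\lambda\to\infty$, $\E[\eta_y;X(y)=1]=g(p)/\lambda+O(\lambda^{-2})$ and $\E[\eta_y;X(y)=0]=g(q)/\lambda+O(\lambda^{-2})$.
\end{lemma}

The lemma suggests that $Z_t/S_t$ relaxes toward $\pi$ at rate $\gamma$. Races only begin once the tree has about $\lambda$ nodes, so we start there. Fix a constant $\theta>0$, let $k=\lceil\theta\lambda\rceil$, and let $\mathcal F$ be the history up to $t_k$. Put
\[
Y=\frac{Z_{t_k}}{S_{t_k}},\qquad
\Phi=\pi+(Y-\pi)\Big(\frac kn\Big)^{\gamma/2},\qquad
\Delta=\frac1\lambda+\sqrt{\frac{|Y-X(v_1)|+1/\lambda}{k}} .
\]
Let $\hat f_n$ be the fraction of nodes with label $1$ at time $t_n$.

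\begin{proposition}\label{prop:labels}
Suppose $\lambda\to\infty$ and $\lambda\le\ln^2n$. On the event that no race is undecided at $t_k$, for every $a\ge1$,
\[
\Pr\big[\,|\hat f_n-\Phi|>a\Delta\ \big|\ \mathcal F\,\big]\le C/a+o(1).
\]
The $o(1)$ term is deterministic, and $C$ does not depend on $\theta$.
\end{proposition}

\section{Talking Slowly}\label{sec:bounded}

For bounded $\lambda$, accidents are common and labels are of no use. On the other hand, a node now has a constant chance of hearing many children before it speaks, and of staying \cor{} from then on. Such nodes play the role of the safe nodes of~\cite{BIMW}: they shield their descendants from the early part of the tree. The proof is in Appendix~\ref{app:bounded}.

\begin{proposition}\label{prop:bounded}
If $\lambda$ is bounded, then $\Pr[f_n\ge p-\varepsilon]\to1$ for every $\varepsilon>0$.
\end{proposition}

\section{Wrapping Up: The Threshold}\label{sec:wrap}

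Propositions~\ref{prop:right} and~\ref{prop:rare} let us pass from labels back to announcements.

\begin{proposition}\label{prop:final}
Suppose $\lambda\to\infty$ and $\lambda\le\ln^2n$. Let $\mathcal E\in\mathcal F$ have probability $\Omega(1)$, and suppose that on $\mathcal E$ no race is undecided at $t_k$. Then given $\mathcal E$, $f_n-\Phi\to0$ in probability. If also $\lambda\ge\frac\kappa2\ln n$, then for every $a\ge1$,
\[
\Pr\big[\,|f_n-\Phi|>a\Delta\ \big|\ \mathcal E\,\big]\le C/a+o(1),
\]
where $C$ does not depend on $\theta$ or $\mathcal E$.
\end{proposition}

The threshold can now be read off. If the founder is wrong and no race has begun by $t_k$, then $\Phi=\pi(1-(k/n)^{\gamma/2})$. This equals $1/2$ exactly when $\lambda=\kappa\ln(n/k)$, which is $\lambda^*+O(1)$. Changing $\lambda$ by a constant moves $\Phi$ by order $1/\lambda$, the same order as $\Delta$. Inside the window, an unusually early spark can save the majority, and an unusually long wait for the first race can lose it. Appendix~\ref{app:wrap} proves Proposition~\ref{prop:final} and Theorems~\ref{thm:main} and~\ref{thm:fraction}.

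\appendix

\section{Omitted Proofs From Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
A node of age $s$ has expected degree $e^s$, so $\sum_i\Pr[\sigma_i\in ds]=e^s\,ds$. Hence the formula $\E F(\sigma,I)=\E\sum_ie^{-2\sigma_i}F(\sigma_i,I_i)$ defines the law of a pair $(\sigma,I)$, with $\sigma$ exponential of rate $1$ and $\Pr[I=1]=m$. Take i.i.d.\ copies as the marked steps of a random walk $0=U_0<U_1<\cdots$. The independence assumption and induction on $j$ give, for $F\ge0$,
\[
\E\sum_{z\text{ at depth }j}F(\text{birth times and marks from $v_1$ to $z$})=\E\big[e^{2U_j}F(\text{first $j$ steps of the walk})\big].
\]
Let $\mathcal B$ be the event that fewer than $R$ marked steps lie inside $(t-L,t-L/2]$. Note that $L\ge mL\to\infty$. With probability $1-o(1)$ the walk enters this interval before $t-7L/8$, and its next $\lfloor L/4\rfloor$ steps have total length below $3L/8$ and include $R$ marks. So $\Pr[\mathcal B]=o(1)$. The expected number of exceptional nodes is at most
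\[
\E N_{t-L/2}+e^{2t}\,\E\Big[\sum_{j:\,U_j\le t}e^{-2(t-U_j)};\ \mathcal B\Big].
\]
The $U_j$ form a Poisson process, so the sum has bounded second moment. By Cauchy--Schwarz the total is $o(e^{2t})$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:concepts}}\label{app:concepts}

A path with $i$ nodes remains a path at its next birth with probability $1/(2i-1)$. A silent leaf gets a child before announcing with probability $1/(1+\lambda)$. Therefore
\begin{equation}\label{eq:path}
\Pr[H_y\text{ is a path when it has $j$ nodes}]\le\frac1{(j-1)!},\qquad
\Pr[\text{race of length }\ell]\le\frac1{\lambda(\ell-1)!}.
\end{equation}
In the same way, from any state before $\rho_y$, the conditional probability that $y$ has a race is at most $C/\lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
Let $\varepsilon$ be the probability that a node is ever restless, and let $\varepsilon'\ge\varepsilon$ be the weight of this property.

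\medskip\noindent\emph{Step 1: families.} Assume for now that $\varepsilon\le2^{-8}$. Take a node that has degree $1$ or $2$ at a stopping time, and consider the family of its children born afterwards. Measured from that time, they are born at $\sigma_1<\sigma_2<\cdots$. The gaps are independent exponentials, and the $i$th has rate $i$ or $i+1$. Let $W_i$ be the variable $W$ of the $i$th member's subtree, and put
\[
V=1+\sum_{i\le40}W_i+\sum_{i>40}e^{-2(\sigma_i-\sigma_{40})}W_i .
\]
After time $t$, the parent and these subtrees have at most $e^{2t}V$ nodes in total. The variable $V$ is independent of $\sigma_1,\dots,\sigma_{40}$ and of all clocks. Since $\E e^{-4(\sigma_i-\sigma_{40})}=O(i^{-4})$, Minkowski's inequality gives $\E V^2\le C$.

We first dispose of large families. Let $\mathcal R_j$ be the event that at least $j/4$ of the first $j$ members are ever restless. Let $\mathcal S_j$ be the event that at least $j/2$ of them are silent at $\sigma_j$. If the family is overrun while it has exactly $j$ members, one of these events occurs. We have $\Pr[\mathcal R_j]\le2^j\varepsilon^{j/4}$. For $j>40$ put $i=\lfloor j/4\rfloor$. On $\mathcal S_j$, either $\sigma_j-\sigma_{j-i}<\lambda^{-1/2}$, or at least $j/4$ of the first $j$ members stay silent until age $\lambda^{-1/2}$. Thus
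\[
\Pr[\mathcal S_j]\le\frac{((j+1)/\sqrt\lambda)^i}{i!}+2^je^{-j\sqrt\lambda/4}\le\Big(\frac{15}{\sqrt\lambda}\Big)^{i}+2^je^{-j\sqrt\lambda/4}.
\]
So $\mathcal L=\bigcup_{j>40}(\mathcal R_j\cup\mathcal S_j)$ has probability at most $C(\varepsilon^{10}+\lambda^{-5})$. By Cauchy--Schwarz, $\E[V;\mathcal L]\le C(\varepsilon^5+\lambda^{-5/2})$. Outside $\mathcal L$, a family can be overrun only if one of its first $40$ members becomes restless. Since $\E[V;\text{member $i$ is ever restless}]\le C\varepsilon'$ for $i\le40$,
\begin{equation}\label{eq:overrun}
\E[V;\text{ ever overrun}]\le C(\varepsilon'+\lambda^{-5/2}).
\end{equation}

Call the family \emph{crowded} if it is ever overrun, and has at least two members when this first happens. Outside $\mathcal L$, a crowded family has distinct members $i,i'\le40$ for which one of the following holds.
\begin{itemize}
\item Both become restless. This has probability $\varepsilon^2$, and contributes at most $C\varepsilon\varepsilon'$ to the mean of $V$.
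\item Member $i$ is present and silent when $i'$ becomes restless. Let $\tau$ be the age at which $i$ first announces. Given the members' subtrees and the gaps after $\sigma_{40}$, this event confines $\sigma_{i'}-\sigma_i$ to an interval of length $\tau$. That difference has density at most $41$. Also $\tau$ has mean $1/\lambda$, and is independent of the pair formed by $V$ and the subtree of $i'$. So the event has probability at most $C\varepsilon/\lambda$, and contributes at most $C\varepsilon'/\lambda$ to the mean of $V$.
\end{itemize}
We conclude that
\begin{equation}\label{eq:crowded}
\Pr[\text{crowded}]\le C(\varepsilon^2+\varepsilon/\lambda+\lambda^{-5}),\qquad
\E[V;\text{ crowded}]\le C(\varepsilon\varepsilon'+\varepsilon'/\lambda+\lambda^{-5/2}).
\end{equation}

\medskip\noindent\emph{Step 2: restless nodes.} When $y$ becomes restless, a chain of descendants $y=y_1,\dots,y_\ell$ becomes restless together, where $y_\ell$ is silent and has just had its first child. If every $y_j$ has exactly one child, then $y$ has a race. Otherwise let $y_j$ be the first with at least two. Then $H_y$ was a path with $j$ nodes when $y_j$ was born, and the family of all children of $y_j$ is crowded. By \eqref{eq:path},
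\begin{equation}\label{eq:norace}
\Pr[\text{restless without a race}]\le C\Pr[\text{crowded}].
\end{equation}

Let $\varepsilon(t)$ be the probability of being restless by age $t$. It is continuous, and $\varepsilon(0)=0$. Descendants are younger than their ancestors, so the probability bounds above also hold for events up to age $t$, with $\varepsilon(t)$ in place of $\varepsilon$. Hence, for a constant $C_1$,
\[
\varepsilon(t)\le C_1/\lambda+C_1\varepsilon(t)^2\qquad\text{whenever }\varepsilon(t)\le2^{-8}.
\]
For large $\lambda$ this rules out $\varepsilon(t)=2C_1/\lambda$. By continuity $\varepsilon\le2C_1/\lambda$, which justifies the assumption in Step 1.

Now the event in \eqref{eq:norace} has probability $O(\lambda^{-2})$, and so has weight $O(1/\lambda)$ by Cauchy--Schwarz. Stopping at $\rho_y$ shows that having a race has weight at most $\sum_\ell C(\ell+1)/(\lambda(\ell-1)!)$. Thus $\varepsilon'\le C/\lambda$.

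\medskip\noindent\emph{Step 3: faulty nodes.} There are three ways for $y$ to be faulty.
\begin{itemize}
\item It becomes restless without a race. Take $y_j$ as in Step 2. The variable $W$ of $H_y$ is at most the variable $V$ of the children of $y_j$, plus a term for the nodes outside $H_{y_j}$. That term is independent of $H_{y_j}$ and has conditional mean at most $Cj$. By \eqref{eq:path} and \eqref{eq:crowded}, the weight is at most $\sum_jCj/(\lambda^2(j-1)!)$.
\item It has a race of length $\ell$, and a birth precedes settling. Given the race, this has probability at most $(2\ell+1)(\ell+1)/\lambda$. At that birth $H_y$ has $\ell+2$ nodes. The weight is at most $\sum_\ell C\ell^3/(\lambda^2(\ell-1)!)$.
\item Its race settles before any birth, and a later family is overrun. From the settling time, the $\ell+1$ later families are independent, and $W$ is at most the sum of their variables $V$. By \eqref{eq:overrun}, the weight is at most $\sum_\ell C\ell^2/(\lambda^2(\ell-1)!)$.
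\end{itemize}
Each sum is $O(\lambda^{-2})$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:labels}}\label{app:labels}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
We follow $H_y$ from birth to birth, discounting elapsed time at rate $\alpha$. Suppose it is a path with $j$ nodes whose last node has just been born. The total birth rate is $2j-1$, and the last node has rate $1$. The discounted probability that the next birth is to the last node while it is silent is $1/(\alpha+2j-1+\lambda)$. For a birth to the last node after it has announced, it is
\[
\phi_j=\frac1{\alpha+2j-1}-\frac1{\alpha+2j-1+\lambda}.
\]
In a race of length $\ell$, the discounted probability that $w$'s announcement comes first is $\lambda/(\alpha+2\ell+1+2\lambda)$. Beliefs are independent of all this. So for a belief $B$ of probability $r$,
\[
\E[\eta_y;X(y)=B]=\sum_{\ell\ge1}(2+\mathbf 1_{\ell=1})\,r^{\ell+1}\Big(\prod_{j<\ell}\phi_j\Big)\frac{\lambda}{(\alpha+2\ell-1+\lambda)(\alpha+2\ell+1+2\lambda)} .
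\]
Uniformly in $j$ we have $\phi_j=1/(2j+1)+O(1/\lambda)$ and $\phi_j\le1/(2j)$. The last fraction is at most $1/(2\lambda)$, and differs from it by $O(\ell/\lambda^2)$. So the $\ell$th term equals
\[
\frac{(2+\mathbf 1_{\ell=1})\,r^{\ell+1}}{2\lambda\,(2\ell-1)!!}+O\Big(\frac{\ell^2}{\lambda^2(\ell-1)!}\Big).
\]
The main terms sum to $g(r)/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Condition on $\mathcal F$ throughout, and measure time from $t_k$. Let $T$ be the birth time of $v_n$, let $s=\frac12\ln(n/k)$, and let $D=|Y-X(v_1)|$. The martingale $e^{-2t}S_t$ has mean $2k-1$ and variance at most $4k$. So $|T-s|\le1$ with probability $1-O(1/k)$.

Births now have intensity $(2k-1)e^{2t}\,dt$. Each node, old or new, starts a race after time $0$ with probability at most $C/\lambda$. Hence for nonincreasing $\psi\ge0$,
\begin{equation}\label{eq:races}
\E\sum_{y\text{ has a race},\ \rho_y>0}\psi(\rho_y)\le\frac{Ck}\lambda\Big(\psi(0)+\int_0^\infty e^{2t}\psi(t)\,dt\Big).
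\end{equation}
No race is undecided at time $0$, so every later conversion comes from such a race.

Define
\[
G_t=e^{-\alpha t}(Z_t-\pi S_t)-e^{-2t}(Y-\pi)S_t,
\]
so that $G_0=0$. We will show that
\begin{equation}\label{eq:goal}
\E\big[\,|G_T|;\ |T-s|\le1\big]\le C\sqrt{k(D+1/\lambda)}+Cke^{\gamma s}/\lambda.
\end{equation}
Let $x_y$ be the label of $y$ at birth, and $x'_y$ its label just before it converts. A birth at time $t$ with label $x$ changes $G$ by $J(t,x)+\gamma e^{-\alpha t}(x-\pi)$, where
\[
J(t,x)=\alpha e^{-\alpha t}(x-\pi)-2e^{-2t}(Y-\pi).
\]
Births with labels $1$ and $0$ have rates $Z_t$ and $S_t-Z_t$. So the mean rate of the jumps $J$ is exactly minus the derivative of $G$ between jumps. Therefore
\begin{equation}\label{eq:decomp}
G_T=M_T+\sum_{0<b_y\le T}\gamma e^{-\alpha b_y}(x_y-\pi)+\sum_{0<\chi_y\le T}d_ye^{-\alpha\chi_y}(X(y)-x'_y),
\end{equation}
where the martingale $M$ is the compensated sum of the jumps $J$.

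\medskip\noindent\emph{Step 1: the martingale.} We have $|J(t,x)|\le Ce^{-\alpha t}\big(|x-X(v_1)|+D+\gamma(1+t)\big)$. Let $Z'_t$ be the total degree of nodes whose label differs from $X(v_1)$. Apart from conversions $e^{-2t}Z'_t$ is a martingale, and the conversion of $y$ adds at most $3e^{-2\rho_y}$ to it. By \eqref{eq:races}, $\E Z'_t\le Cke^{2t}(D+(1+t)/\lambda)$. Since $2\alpha-2\ge1$ for large $\lambda$,
\[
\E M_T^2\le Ck\int_0^\infty e^{-t}\Big(D+\frac{1+t}\lambda+\gamma^2(1+t)^2\Big)dt\le Ck(D+1/\lambda).
\]

\medskip\noindent\emph{Step 2: charging each conversion to a birth.} We replace the last sum in \eqref{eq:decomp} by
\[
\sum_{0<b_y\le T}e^{-\alpha b_y}\eta_y(X(y)-x_y).
\]
On $|T-s|\le1$ this creates three kinds of error, each of mean absolute value $O(ke^{\gamma s}/\lambda)$.
\begin{itemize}
\item Nodes among the first $k$ may convert after time $0$. Their expected number is at most $Ck/\lambda$.
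\item Nodes with $0<b_y\le T<\chi_y$ contribute at most $3e^{-\alpha(s-1)}$ each. Their expected number is at most $Cn/\lambda$, and $ne^{-\alpha s}=ke^{\gamma s}$.
\item We may have $x'_y\ne x_y$, but only if the birth of $y$ started a race of its parent. That event lies in $\mathcal G_y$, and $\E[\eta_y\mid\mathcal G_y]\le C/\lambda$. By \eqref{eq:races} with $\psi(t)=e^{-\alpha t}\mathbf 1_{t\le s+1}$, the error has mean at most $Ck\lambda^{-2}(1+e^{\gamma(s+1)}/\gamma)$.
\end{itemize}
It remains to bound
\[
\sum_{0<b_y\le T}e^{-\alpha b_y}\zeta_y,\qquad\text{where }\zeta_y=\gamma(x_y-\pi)+\eta_y(X(y)-x_y).
\]

\medskip\noindent\emph{Step 3: cancellation.} The variables $b_y$ and $x_y$, and the event $\{0<b_y\le T\}$, are determined by $\mathcal G_y$. On that event, so is the history $\mathcal F$. Since $g(p)(1-x)-g(q)x=\lambda\gamma(\pi-x)$, Lemma~\ref{lem:mean} gives $\E[\zeta_y\mid\mathcal G_y]=O(\lambda^{-2})$. On $T\le s+1$, these conditional means contribute on average at most
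\[
Ck\lambda^{-2}\int_0^{s+1}e^{\gamma t}\,dt\le Cke^{\gamma s}/\lambda .
\]

Let $\bar\zeta_y=\zeta_y-\E[\zeta_y\mid\mathcal G_y]$. Then $|\bar\zeta_y|\le C$ and $\E[|\bar\zeta_y|\mid\mathcal G_y]\le C/\lambda$. Expand the square of $\sum_{0<b_y\le T}e^{-\alpha b_y}\bar\zeta_y$, and consider a pair with $b_y\le b_z$. Call it \emph{close} if $z\in H_y$ and $b_z\le\rho_y$. This is an event in $\mathcal G_z$. If the pair is not close, then either $H_y$ and $H_z$ are disjoint, or the conversion of $y$ is decided by time $b_z$. In both cases $\bar\zeta_y$ is determined by $\mathcal G_z$, so the pair contributes mean zero. A close pair contributes at most $Ce^{-2\alpha b_y}/\lambda$ given $\mathcal G_z$. By \eqref{eq:path}, the expected number of $z$ close to $y$, given $\mathcal G_y$, is bounded. So the second moment is at most
\[
\frac C\lambda\,\E\sum_{b_y>0}e^{-2\alpha b_y}\le\frac{Ck}\lambda .
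\]
This proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: from degrees to nodes.} We have
\[
\frac{Z_T}{S_T}=\pi+(Y-\pi)e^{-\gamma T}+\frac{G_T}{e^{-\alpha T}(2n-1)} .
\]
On $|T-s|\le1$ the last denominator is at least $cke^{\gamma s}$, and $e^{-\gamma T}=(k/n)^{\gamma/2}+O(1/\lambda)$. So on this event $|Z_T/S_T-\Phi|$ has mean at most $C\Delta$.

Finally, $Z_T$ is the sum over all nodes of the node's label and its parent's label, if it has a parent. These two labels agree unless the node has converted. So $|Z_T-2n\hat f_n|$ is at most one plus the number of converted nodes, which has mean at most $k+Cn/\lambda$. Thus $\E|Z_T/S_T-\hat f_n|\le C/\lambda$ for large $n$. Markov's inequality completes the proof.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:bounded}}\label{app:bounded}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $\lambda\le\Lambda$ with $\Lambda\ge1$. Constants here may depend on $\Lambda$. Fix large $K$ and $R$, and put $t=\frac12\ln n+K$ and $L=\frac14\ln n$. We work on the event $|t_n-\frac12\ln n|\le K$, whose probability is close to $1$ for large $K$.

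Call a node \emph{prompt} if for every $i$ its $i$th child is born by age $\sqrt i$. Almost surely $\sigma_i-\ln i$ converges. So for some $i_0$, with positive probability $\sigma_i-\sigma_{i_0}\le\sqrt i-1$ for all $i>i_0$. Independently, $\sigma_{i_0}\le1$ with positive probability. Hence a node is prompt with positive probability.

Apply Lemma~\ref{lem:marks}, letting prompt nodes mark all edges to their children. All but an expected $o(n)$ nodes $z$ have $R$ prompt proper ancestors born in $(t-L,t-L/2]$. For large $n$ each of these has age at least $\frac1{10}\ln n$ at $t_n$, and so has at least $d=\lfloor(\ln n)^2/100\rfloor$ children in the final tree.

Now condition on the growth, and rescale time so that clocks have rate $1$ and $y$ appears at time $\lambda b_y$. This also covers $\lambda=0$. After growth stops there are at most $3n$ changes, and while the state is unstable they occur at rate at least $1$. So the dynamics have stabilized by time $n^2$ with probability $1-o(1)$.

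\medskip\noindent\emph{A forest of small trees.} Delete all nodes with $b_y\le t-L$, of which there are $O(\sqrt n)$ in expectation. Run the dynamics on the remaining forest, with the same clocks and beliefs. The squared sizes of its components have expected sum at most
\[
\int_{t-L}^te^{2b}e^{4(t-b)}\,\E W^2\,db=O(n^{3/2}).
\]
Given the growth and the clocks, the components are independent. By Theorem~\ref{thm:mnt} and Chebyshev's inequality, with probability $1-o(1)$ at least $(p-o(1))n$ forest nodes are \cor{} at time $n^2$. It remains to compare the forest with the true process.

\medskip\noindent\emph{Firm nodes.} Fix $z$ as above and one of its $R$ prompt ancestors $y$. The \emph{side children} of $y$ are its children off the path to $z$. Run the dynamics in their subtrees with $y$ deleted. Call $y$ \emph{firm} if, at each ring of $y$ up to time $n^2$, the \cor{} side children in this auxiliary process outnumber the \inc{} ones by at least $3$.

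Suppose $y$ is firm. As long as $y$ is silent or \cor{}, monotonicity shows that restoring $y$ can only make the side subtrees more \cor{}. Also $y$ has at most two other neighbors. By induction, $y$ announces only \cor{} up to time $n^2$, both in the true process and in the forest. The two processes therefore agree on $H_y$, and in particular at $z$.

We claim that $y$ is firm with probability at least some $c>0$ that does not depend on $K$ or $R$. When $y$ has age $u\ge1$, give each side child the value $\xi=1,0,-1$ according as it is \cor{}, silent or \inc{} in the auxiliary process. These values are independent. Put $r=\sqrt{q/p}$. By Theorem~\ref{thm:mnt}, $\E r^\xi\le1$ for every child. For a child of age at least $1$,
\[
\E r^{\xi}\le\beta:=e^{-1}+(1-e^{-1})\,2\sqrt{pq}<1 .
\]
There are at least $j(u)=\min\{d,\lfloor(u-1)^2/\Lambda^2\rfloor\}-1$ such side children. So the values sum to at most $2$ with probability at most $r^{-2}\beta^{j(u)}$.

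Since $n^2\beta^d\to0$, there is a constant $u_0\ge1$ with $\int_{u_0}^{n^2}r^{-2}\beta^{j(u)}du\le1/2$ for large $n$. The clock of $y$ is independent of the auxiliary process. With probability $e^{-u_0}$ it does not ring before age $u_0$, and the integral bounds the expected number of bad rings afterwards. The claim follows with $c=e^{-u_0}/2$.

For the $R$ ancestors of $z$, firmness depends on disjoint sets of clocks and beliefs. So the expected fraction of nodes at which the two processes differ at time $n^2$ is at most $(1-c)^R+o(1)$. Apply Markov's inequality, and let $R$ and $K$ tend to infinity.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:wrap}}\label{app:wrap}

\begin{proof}[Proof of Proposition~\ref{prop:final}]
By Proposition~\ref{prop:labels} it suffices to bound $|f_n-\hat f_n|$. The number of nodes among $v_1,\dots,v_n$ that lie on race paths is at most twice the number that have races. Given $\mathcal F$, it therefore has mean at most $2k+Cn/\lambda$.

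Suppose first that $\lambda\ge(\ln n)^{2/3}$. By Proposition~\ref{prop:rare}, the probability that the founder is ever restless, or that one of $v_1,\dots,v_k$ is faulty, is $O(1/\lambda+k/\lambda^2)$. This is $o(1)$, also given $\mathcal E$. As before put $s=\frac12\ln(n/k)$, so that $t_n\le t_k+s+1$ with probability $1-o(1)$. Consider the nodes born by that time with a faulty ancestor born after $t_k$. Given $\mathcal F$, the computation behind \eqref{eq:count} bounds their expected number by
\[
(2k-1)e^{2(s+1)}(s+1)\,\|\text{faulty}\|\le Cn\ln n/\lambda^2 .
\]
Apply Proposition~\ref{prop:right} with $u=v_1$. Given $\mathcal E$, outside an event of probability $o(1)$, the difference $|f_n-\hat f_n|$ has mean at most $C/\lambda+C\ln n/\lambda^2$. This is $o(1)$, and it is at most $C/\lambda$ when $\lambda\ge\frac\kappa2\ln n$. Markov's inequality gives both claims.

Suppose now that $\lambda<(\ln n)^{2/3}$. Here we restart from a recent spark. Let each spark mark the edges to all its children except the first. Whether $y$ is a spark depends only on its own life and that of its first child. So Lemma~\ref{lem:marks} applies, with
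\[
m\ge\E[e^{-2\sigma_2};\text{ spark}]=(p^2+q^2)\cdot\frac1{3+\lambda}\cdot\frac\lambda{5+2\lambda}\cdot\frac12\ge\frac c\lambda .
\]
Take $L=\lambda^{5/4}$ and $t=\frac12\ln n+K$ with $K$ fixed. All but an expected $o(n)$ nodes born by time $t$ have a spark ancestor born after $t-L$. By \eqref{eq:count}, an expected $O(nL/\lambda^2)=o(n)$ of them have a faulty ancestor born after $t-L$. Proposition~\ref{prop:right} gives $\E[|f_n-\hat f_n|;\,t_n\le t]\to0$. Letting $K\to\infty$ shows that $f_n-\hat f_n\to0$ in probability, and hence also given $\mathcal E$.
\end{proof}

Call a node \emph{slow} if it gets a child while silent. This depends only on its life, so $v_1,v_2,\dots$ are slow independently with probability $1/(1+\lambda)$. Let $\mathcal E_\theta$ be the event that no node is born to a silent parent by $t_k$. On $\mathcal E_\theta$ no race has begun and $Y=X(v_1)$. As $\lambda\to\infty$,
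\[
\Pr[\mathcal E_\theta]\ge\Big(\frac\lambda{1+\lambda}\Big)^k\longrightarrow e^{-\theta}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
The bounded case is Proposition~\ref{prop:bounded}. For $\lambda\to\infty$, by passing to subsequences we may treat two ranges separately.

If $\lambda\le\ln^2n$, apply Proposition~\ref{prop:final} to $\mathcal E_\theta$. Note that $k^{\gamma/2}\to1$, and let $\theta\to0$.

If $\lambda>\ln^2n$, then by Proposition~\ref{prop:rare} and \eqref{eq:count}, the fraction of nodes with an ancestor that is ever restless tends to $0$ in probability. By Lemma~\ref{lem:copy} all other nodes announce $X(v_1)$. This matches the claim, since $n^{-\gamma/2}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Passing to subsequences, assume that either $\lambda$ is bounded, or $\lambda\to\infty$ and $\lambda/\ln n$ has a limit in $[0,\infty]$. In the first case Theorem~\ref{thm:fraction} gives a \cor{} majority. In the second it gives a \cor{} majority when $X(v_1)=1$, because $\pi>1/2$. When $X(v_1)=0$, it gives a \cor{} majority if the limit is below $\kappa$ and an \inc{} one if the limit is above $\kappa$.

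So assume $\lambda/\ln n\to\kappa$, and consider the event $X(v_1)=0$. Write
\[
\Phi=\Phi_0+Y(k/n)^{\gamma/2},\qquad\Phi_0=\pi\big(1-(k/n)^{\gamma/2}\big).
\]
Here $(k/n)^{\gamma/2}\to1-1/(2\pi)>0$. The number $\Phi_0$ is a smooth function of $\kappa\ln(n/k)/\lambda$ with positive derivative, and equals $1/2$ when this ratio is $1$. Also $\kappa\ln(n/k)=\lambda^*-\kappa\ln(\kappa\theta)+o(1)$. So for some $c_0=c_0(\delta)>0$,
\begin{equation}\label{eq:linear}
\Phi_0-\frac12=(c_0+o(1))\,\frac{\lambda^*-\lambda-\kappa\ln(\kappa\theta)+o(1)}{\lambda}.
\end{equation}

\medskip\noindent\emph{Parts (a) and (b).} On $\mathcal E=\mathcal E_\theta\cap\{X(v_1)=0\}$ we have $\Phi=\Phi_0$ and $\Delta\le(1+\theta^{-1/2})/\lambda$. If $|\lambda-\lambda^*|\to\infty$, then \eqref{eq:linear} and Proposition~\ref{prop:final} show that, given $\mathcal E$, the difference $f_n-1/2$ has the sign of $\lambda^*-\lambda$ with probability $1-o(1)$. Now let $\theta\to0$.

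\medskip\noindent\emph{Part (c), \inc{} majority.} Fix $a$, independent of $\theta$, so that the bound in Proposition~\ref{prop:final} is eventually at most $1/2$. Use the same event $\mathcal E$ with $\theta\ge1$, so that $\Delta\le2/\lambda$. By \eqref{eq:linear}, a large enough constant $\theta$ gives $\Phi+a\Delta<1/2$. The majority is then \inc{} with probability at least $1/2$ given $\mathcal E$, and $\Pr[\mathcal E]\ge qe^{-\theta}-o(1)$.

\medskip\noindent\emph{Part (c), \cor{} majority.} Let $K\ge4$ be an integer and let $\theta\le1$. Now let $\mathcal E$ be the event that $X(v_1)=0$, no race is undecided at $t_k$, and $Y\ge K/(2k)$. On $\mathcal E$ we have $1/\lambda\le2/k\le4Y/K$, and so $\Delta\le5Y/\sqrt K$. By \eqref{eq:linear},
\[
\Phi-\tfrac12\ge cY-C'/\lambda\ge(c-4C'/K)\,Y,
\]
where $C'$ depends only on $\delta$ and the bound on $|\lambda-\lambda^*|$. So we can fix $K$, independent of $\theta\le1$, such that $\Phi-a\Delta>1/2$ on $\mathcal E$ for large $n$. It remains to choose $\theta$ with $\Pr[\mathcal E]=\Omega(1)$.

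For $2\le j\le k/10$, let $\mathcal A_j$ be the event that $X(v_1)=0$, that $v_j$ is a spark with belief $1$, and that $H_{v_j}$ has at least $K$ nodes at $t_k$. With probability at least $c/\lambda$, the node $v_j$ converts as such a spark by age $1/20$. Its subtree then reaches $K$ nodes by age $1/10$ with probability bounded below in terms of $K$. The rest of the tree grows independently, and at time $t_j+1/10$ it has $(j-1)e^{1/5}\le k/8$ nodes on average. So it has fewer than $k/2$ nodes with probability at least $3/4$. Hence $\Pr[\mathcal A_j]\ge c_K/\lambda$ for large $n$, where $c_K\in(0,1)$ does not depend on $j$ or $\theta$.

Take $\theta=c_K/4$. The probability that $v_j$ and another of the first $k$ nodes are both slow is at most $k/\lambda^2\le c_K/(2\lambda)$. So the disjoint events
\[
\mathcal A_j\cap\{v_j\text{ is the only slow node among }v_1,\dots,v_k\}
\]
have total probability at least $(k/10-2)\,c_K/(2\lambda)=\Omega(1)$. On each of them, every race begun by $t_k$ ends in the first child of $v_j$. That child announces before $H_{v_j}$ has three nodes, so these races are decided by $t_k$. All of $H_{v_j}$ has label $1$ at $t_k$, so $Y\ge(2K-1)/(2k-1)\ge K/(2k)$. Each of these events is therefore contained in $\mathcal E$, which completes the proof.
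\end{proof}

\end{document}
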